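# The Exact Trade-off Between Privacy Leakage Frequency and Privacy Budget in High-Accuracy Decentralized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy leakage frequency (PLF) of a decentralized algorithm is the largest number of times that one agent consults its data and publishes a message. We determine how the PLF constrains the privacy budget of ridge-regularized least squares at high accuracy, when the adversary sees every message. Fix the dimension $d$, the number of agents $n\ge2$, the conditioning, the PLF $T$ and $\delta\le 1/(4n)$. As $\alpha\to0$, the smallest $\epsilon$ for which an algorithm has mean square error $\alpha^2$ and is $(\epsilon,\delta)$-differentially private for each agent's dataset is
$$\Big(d+2+\frac{d(d+1)}{2K}+o(1)\Big)\ln\frac1\alpha,\qquad K=\Big\lfloor\frac{nT-1}{n-1}\Big\rfloor .$$
A trusted curator needs the coefficient $d+2$. Thus, in this large-budget regime, lowering the PLF strictly raises the required budget. A relay algorithm attains the bound. The lower bound allows arbitrary messages, computation and adaptive activation orders, and rests on an entropy inequality derived from the algebraic Brascamp–Lieb inequality. The same argument gives the exact leading term of the per-agent bit complexity, and the coefficient $d+2+1/T$ when single records are protected and $T<n$.

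## I. Introduction

Decentralized optimization keeps each dataset with its owner, but the exchanged messages can still expose the data. Differential privacy [2] limits this exposure through a budget $\epsilon$. Since an iterative method returns to the same data many times, one would like to know how the budget depends on the number of returns.

Wang, Guo, Yang and Shi [1] introduced the PLF to study this question. They add up the budgets of an agent's activations and conclude that algorithms with lower PLF are more private. Their relay algorithm DP-RECAL uses geometrically decaying Gaussian noise, and its stated budget grows exponentially with the PLF. Under linear convergence, this is a power of the inverse error. They compare algorithms by the PLF needed to solve least squares to a given accuracy, and they close by asking which PLF gives the best privacy, preferably with the agents working in parallel.

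That reasoning holds the budget of each activation fixed. However, an agent that speaks less often must reveal more each time. To compare the two effects, one needs a lower bound over all algorithms with a given PLF.

The closest earlier results concern communication. Tsitsiklis and Luo [3] and Korhonen and Alistarh [4] prove lower bounds of order $d\log(1/\alpha)$ bits per agent, regardless of the number of rounds. Bounds of order $d^2$ are known for a single round [5] and for exact solutions [6]. Iterative refinement [9] with a coarse preconditioner gives efficient high-accuracy protocols [7], [8]. In the privacy literature, interaction is known to be necessary for certain tasks [10], [11], and [12] relates accuracy, privacy and communication for stochastic convex optimization. For one scalar and a large budget, the staircase mechanism has mean square error of order $e^{-2\epsilon/3}$ [13]. To our knowledge, the trade-off between the number of activations and the cost of high accuracy was not known, even up to constant factors, for either privacy or bits.

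We determine this trade-off with its leading constant, for fixed problem parameters and $\alpha\to0$. Put $D=d(d+1)/2$. The three terms of the coefficient $d+2+D/K$ have separate meanings:

- An agent must reveal its gradient at the solution to precision $\alpha$, which costs $d$.
- Gross errors must have probability $O(\alpha^2)$, which costs $2$.
- An agent must reveal its Hessian to precision $\alpha^{1/K}$, which costs $D/K$.

The difficulty lies in the third term. An algorithm may reveal different directions of a Hessian to different precisions, and may choose them adaptively and nonlinearly. We show that this never helps, by tracking the entropy of the solution from one activation to the next. The step-by-step scheme resembles pointer chasing [16], and the passage from privacy to information follows [15]. The new ingredient is a sharp entropy inequality for symmetric linear systems, which we derive from a theorem of Duncan [17]. Gressman [19] used related inequalities to bound Radon-like operators.

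*Organization:* Section II gives the model and the main theorem. Sections III and IV present and analyze the algorithm. Section V proves the lower bound. Section VI treats trusted curators, bit complexity and single records, and Section VII concludes. Two longer proofs are in the appendices.

*Notations:* $\mathbb S^d\cong\mathbb R^D$ is the space of symmetric $d\times d$ matrices, $\mathbf I$ is the identity, and $\|\cdot\|$ is the Euclidean or operator norm. We write $N=\ln(1/\alpha)$, and $z_{-i}$ for the tuple $z$ without its $i$-th entry. Differential entropy $h$ and mutual information $I$ are in nats. All spaces are standard Borel. Unless stated otherwise, $C$ and $O(\cdot)$ may depend on the fixed parameters but not on $\alpha$, $\epsilon$ or the algorithm, and $\alpha$ is sufficiently small.

## II. Problem Formulation

### A. Optimization model

There are $n\ge2$ agents on a connected graph. Agent $i$ holds $f_i(x)=\frac12\|F_ix-y_i\|^2$, and the problem is
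$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x)+\frac{n\mu}{2}\|x\|^2,\qquad \mu>0. \tag{1}$$
The input of agent $i$ is $z_i=(A_i,b_i)=(F_i^{\sf T}F_i,F_i^{\sf T}y_i)$, and its gradient is $g_i(x)=A_ix-b_i$.

**Assumption 1.** For a known $L>0$, every input satisfies $\|A_i\|\le L$ and $\|b_i\|\le1$.

The solution is $x^*=(n\mu\mathbf I+\sum_iA_i)^{-1}\sum_ib_i$, so $\|x^*\|\le1/\mu$.

### B. Threat model

An algorithm starts from a public random seed $\Pi_0$. At step $t$, the transcript $\Pi_{t-1}$ determines whether to stop and, if not, which agent is activated. That agent publishes a message $M_t$, which is an arbitrary function of its input, its private randomness and $\Pi_{t-1}$. Then $\Pi_t=(\Pi_{t-1},M_t)$. The output $\hat x$ is a function of the final transcript $\Pi$, all of which the adversary sees.

This model includes algorithms that communicate only along edges. It also includes parallel algorithms, by listing simultaneous messages in any order. As in [1], forwarding published information is not an activation.

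### C. Differential privacy

**Definition 1.** An algorithm is $(\epsilon,\delta)$-*private* if $P_z(E)\le e^\epsilon P_{z'}(E)+\delta$ for every event $E$ and all neighboring inputs $z,z'$, where $P_z$ is the law of $\Pi$ on input $z$. It is $\alpha$-*accurate* if $\mathbb E\|\hat x-x^*\|^2\le\alpha^2$ on every input.

Two inputs are neighbors if they differ at one agent. The sensitivity bound in [1, Lemma 5] likewise does not depend on how many of an agent's records change. Section VI treats the change of a single record.

### D. PLF and the optimal budget

An algorithm has PLF at most $T$ if it never activates an agent more than $T$ times. Let $\epsilon^*(\alpha,T)$ be the infimum of $\epsilon$ over all $\alpha$-accurate, $(\epsilon,\delta)$-private algorithms with PLF at most $T$. Set
$$K=\Big\lfloor\frac{nT-1}{n-1}\Big\rfloor=T+\Big\lfloor\frac{T-1}{n-1}\Big\rfloor .$$
Thus $K$ is strictly increasing in $T$, and $K=T$ when $T<n$.

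**Theorem 1.** *Fix $d,n,T,L,\mu$ and $0\le\delta\le1/(4n)$. Under Assumption 1,*
$$\Big(d+2+\frac DK\Big)N-C\ln N\ \le\ \epsilon^*(\alpha,T)\ \le\ \Big(d+2+\frac DK\Big)N+C .$$

## III. Private Relay Refinement

### A. Algorithm construction

The algorithm is quantized iterative refinement in the spirit of [7]–[9]. Each agent maintains a public affine model $\hat g_i$ of its gradient. It publishes the slope once, coarsely, and then corrects the intercept at each activation. Put
$$G=2+\frac L\mu,\qquad \vartheta=\Big(\frac{\mu\alpha}{2G}\Big)^{1/K},\qquad \eta=\frac{\mu^2\alpha^2}{8n}.$$
We say that a model has *level* $k$ if $\|\hat g_i(x^*)-g_i(x^*)\|\le G\vartheta^k$. The target level at step $t\ge1$ is
$$k_t=\min\{K,\ 1+\lfloor (t-1)/(n-1)\rfloor\},$$
and we set $k_t=0$ for $t\le0$.

Let $\mathcal A$ be a $(\mu\vartheta/2)$-net of $\{A:0\preceq A\preceq L\mathbf I\}$, contained in that set. For $k'\le k$, let $\mathcal Q(k',k)$ be a $(G\vartheta^k/2)$-net of the ball of radius $2G\vartheta^{k'}$ in $\mathbb R^d$. By the usual volume bound, we may take
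$$|\mathcal A|\le\Big(1+\frac{4L}{\mu\vartheta}\Big)^D,\qquad |\mathcal Q(k',k)|\le(9\vartheta^{k'-k})^d. \tag{2}$$

> **Algorithm 1.** Set every $\hat g_i\equiv0$. Each agent privately becomes *masked* with probability $\eta$. For $t=1,\dots,(n-1)K+1$, agent $i\equiv t \pmod n$ does the following.
>
> 1. If $t\le n$, publish the point $\hat A_i\in\mathcal A$ nearest to $A_i$, and set $\hat g_i(x)=\hat A_ix$.
> 2. Privately solve $g_i(v)+\sum_{j\ne i}\hat g_j(v)+n\mu v=0$.
> 3. Publish the point $q\in\mathcal Q(k_{t-n},k_t)$ nearest to $g_i(v)-\hat g_i(v)$, and add $q$ to $\hat g_i$.
>
> A masked agent instead publishes independent uniform elements of the same nets, and its model is updated with those. The output is the solution of $\sum_j\hat g_j(x)+n\mu x=0$, projected onto the ball of radius $1/\mu$.

Since $(n-1)K+1\le nT$, the PLF is at most $T$.

### B. Decentralized implementation via relay communication

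Step 2 needs only the agent's own data and model, together with the affine map $\sum_j\hat g_j$. This map serves as the baton. Each activated agent updates it, and it is forwarded along any path to the next agent.

### C. Differential privacy

The masking is randomized response [14], applied once to an agent's whole sequence of messages. Its cost $\ln(1/\eta)$ is therefore paid only once.

## IV. Convergence Analysis

**Lemma 1.** *If no agent is masked, the model updated at step $t$ has level $k_t$, and $\|\hat x-x^*\|\le\alpha/2$.*

*Proof.* Let $\tilde g_j$ be affine maps with positive semidefinite slopes $\tilde A_j$, and let $v$ solve $\sum_j\tilde g_j(v)+n\mu v=0$. Then
$$\Big(n\mu\mathbf I+\sum_j\tilde A_j\Big)(x^*-v)=\sum_j(\tilde g_j-g_j)(x^*),$$
and therefore
$$\|v-x^*\|\le\mu^{-1}\max_j\|\tilde g_j(x^*)-g_j(x^*)\|. \tag{3}$$

By the choice of $G$, the zero model and the model set in step 1 both have level $0$. We proceed by induction on $t$, writing $k=k_t$ and $k'=k_{t-n}$.

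The other agents' models have level $k_{t-n+1}\ge k-1$, so (3) gives $\|v-x^*\|\le G\vartheta^{k-1}/\mu$. The slope of $\hat g_i-g_i$ has norm at most $\mu\vartheta/2$. Hence the values of $\hat g_i-g_i$ at $v$ and at $x^*$ differ by at most $G\vartheta^k/2$.

Before step 3 the model has level $k'$, so the residual at $v$ has norm at most $2G\vartheta^{k'}$. After step 3 its error is at most $G\vartheta^k/2$ at $v$, and thus at most $G\vartheta^k$ at $x^*$. This completes the induction.

The last $n$ steps have $k_t=K$. By (3), $\|\hat x-x^*\|\le G\vartheta^K/\mu=\alpha/2$. ∎

**Theorem 2.** *Under Assumption 1, Algorithm 1 is $\alpha$-accurate and $(\epsilon,0)$-private with $\epsilon\le(d+2+D/K)N+C_0T$, where $C_0$ depends only on $d,n,L,\mu$.*

*Proof.* The mean square error is at most $\alpha^2/4+n\eta(2/\mu)^2\le\alpha^2$.

Let $\mathcal M_i$ be the number of possible message sequences of agent $i$. The level differences in (2) telescope, so $\mathcal M_i\le|\mathcal A|\,9^{dT}\vartheta^{-dK}$. The probability of a transcript $\pi$ is
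$$\prod_i\big((1-\eta)\chi_i(\pi,z_i)+\eta/\mathcal M_i\big),$$
where $\chi_i\in\{0,1\}$ indicates that the messages of agent $i$ in $\pi$ follow steps 1–3. Changing $z_i$ changes only one factor, by a ratio of at most $1+\mathcal M_i/\eta$. Taking logarithms gives the claim. ∎

**Remark 1.** All agents may instead act in parallel for $T$ rounds, taking $v$ to be the solution for the previous round's public models. The same proof gives level $k$ after round $k$, so Theorem 2 holds with $T$ in place of $K$. When $T<n$, parallel computation therefore attains the optimal coefficient.

## V. Privacy Analysis

This section proves the lower bound in Theorem 1.

### A. An entropy inequality

Suppose that two parties hold a symmetric linear system. The next lemma says that if the solution is uncertain to the first party, and that party's matrix is uncertain to the second, then the solution is also uncertain to the second.

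**Lemma 2.** *Let $Z=(A,a)\in\mathbb S^d\times\mathbb R^d$, $W$ and $Y$ be random, and let $B\in\mathbb S^d$ and $b\in\mathbb R^d$ be functions of $(W,Y)$. Assume $0\preceq A\preceq\rho\mathbf I$, $\rho^{-1}\mathbf I\preceq B\preceq\rho\mathbf I$ and $\|a\|,\|b\|\le\rho$. Put $X=(A+B)^{-1}(a+b)$ and*
$$U=h(X\mid Z,Y),\qquad V=h(X\mid W,Y),\qquad \Gamma=h(A\mid X,W,Y).$$
*If these three quantities and $I(Z;W\mid Y)$ are finite, then*
$$V\ge U+\frac{2}{d+1}\Gamma-2I(Z;W\mid Y)-C\ln(2+|U|),$$
*where $C$ depends only on $d$ and $\rho$.*

*Proof.* See Appendix A. ∎

### B. Conditioning and activation orders

**Lemma 3.** *Let $P(S)\ge e^{-\Lambda}$ and $Q=P(\cdot\mid S)$.*

1. *If $X$ and $X'$ are independent given $Y$ under $P$, then $I_Q(X;X'\mid Y)\le\Lambda$.*
2. *If, under $P$, $X$ is uniform on $\Omega$ and independent of $Y$, then $h_Q(X\mid Y)\ge\ln\operatorname{vol}\Omega-\Lambda$.*
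3. *For every $Y$, $\mathbb E_Q\ln(1/P(S\mid Y))\le\Lambda$.*

*Proof.* We have $\mathrm{KL}(Q\|P)\le\Lambda$. Both $I_Q(X;X'\mid Y)$ in item 1 and $\ln\operatorname{vol}\Omega-h_Q(X\mid Y)$ in item 2 occur in a chain-rule expansion of this divergence into nonnegative terms. Item 3 follows from $\mathbb E_Q[1/P(S\mid Y)]\le1/P(S)$ and Jensen's inequality. ∎

**Lemma 4.** *Let $i_1,\dots,i_R$ be a sequence of agents with $R\le nT$, and let $\beta,\gamma\ge0$. Suppose that the real numbers $V_j(t)$ satisfy*

1. *$V_j(0)\ge-\beta$ for all $j$;*
2. *$V_j(t)\ge V_j(t-1)-\beta$ whenever $i_t\ne j$;*
3. *$V_i(t)\ge V_j(t)-\gamma$ for all $t$ and all $i\ne j$.*

*Then $\max_jV_j(R)\ge-K\gamma-(R+1)\beta$.*

*Proof.* We follow one witness agent, chosen by the furthest-in-future rule of [21]. An activation that never occurs is placed at time $\infty$.

The first witness is the agent whose first activation is latest. That time is at least $n$. When the witness is about to be activated at step $t$, we replace it at time $t-1$ by the other agent whose next activation is latest. That time is at least $t+n-1$.

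The $k$-th replacement therefore occurs at a step $t\ge k(n-1)+1$. Since $t\le nT$, there are at most $K$ replacements. The witness's value starts at $-\beta$ or more, and loses at most $\gamma$ per replacement and $\beta$ per step. ∎

### C. Information revealed by an accurate algorithm

Draw the inputs $Z_i=(A_i,b_i)$ independently and uniformly from
$$\Big\{\|A-\tfrac L2\mathbf I\|\le\tfrac L4\Big\}\times\Big\{\|b\|\le\tfrac{\mu}{4n(L+\mu)}\Big\}. \tag{4}$$
These matrices are positive definite, so every such pair comes from a least squares loss. Let $P$ be the joint law of the inputs and all randomness.

**Theorem 3.** *Consider any algorithm with PLF at most $T$. Let $S$ be an event with $P(S)\ge e^{-\Lambda}$ on which $\|\hat x-x^*\|\le2\alpha$ and the activation order equals a fixed sequence $i_1,\dots,i_R$. For $Q=P(\cdot\mid S)$,*
$$J:=\max_iI_Q(Z_i;\Pi\mid Z_{-i})\ \ge\ \Big(d+\frac DK\Big)N-C\ln N,$$
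*where $C$ may also depend on $\Lambda$.*

*Proof.* We may assume $J\le(d+D)N$. We may also assume that the order is always $i_1,\dots,i_R$: let the agents send a dummy symbol once the original algorithm departs from this order or stops. This changes nothing on $S$.

Under $P$, the $n$ pairs consisting of an agent's input and private randomness are independent given $\Pi_t$. Indeed, each new message conditions on a function of just one pair. Lemma 3 therefore gives
$$I_Q(Z_i;Z_{-i}\mid\Pi_t)\le\Lambda,\qquad I_Q(Z_j;M_t\mid\Pi_{t-1},Z_{-j})\le\Lambda\quad(j\ne i_t). \tag{5}$$

From now on, all entropies are under $Q$. Define
$$V_j(t)=h(x^*\mid\Pi_t,Z_{-j}),\qquad \Gamma_j(t)=h(A_j\mid x^*,\Pi_t,Z_{-j}).$$
Both are at most $C$, because the variables are bounded. Given $A_j$ and $Z_{-j}$, the map $b_j\mapsto x^*$ is affine, with determinant bounded above and away from zero. By the chain rule and Lemma 3,
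$$V_j(t)+\Gamma_j(t)=h(Z_j\mid\Pi_t,Z_{-j})+O(1)\ge-J-C. \tag{6}$$
In particular, both terms are finite and $O(N)$.

At the end, $x^*$ lies in a known ball of radius $2\alpha$. Since conditioning reduces entropy, (6) yields
$$V_j(R)\le-dN+C,\qquad \Gamma_j(t)\ge\Gamma_j(R)\ge dN-J-C. \tag{7}$$

We now check the hypotheses of Lemma 4 with $\beta=C$.

1. Under $P$, $Z_j$ is independent of $(\Pi_0,Z_{-j})$. Hence $h(Z_j\mid\Pi_0,Z_{-j})\ge-C$, and the equality in (6) gives $V_j(0)\ge-C$.
2. If $i_t\ne j$, then $V_j(t-1)-V_j(t)=I(x^*;M_t\mid\Pi_{t-1},Z_{-j})\le\Lambda$ by (5).
3. Apply Lemma 2 with $Z=Z_i$, $W=Z_{-i}$, $Y=\Pi_t$, $B=n\mu\mathbf I+\sum_{k\ne i}A_k$ and $b=\sum_{k\ne i}b_k$. For $j\ne i$, the tuple $Z_{-j}$ contains $Z_i$, so $V_j(t)\le U\le C$. By (5) and (7), $V_i(t)\ge V_j(t)-\gamma$ with
$$\gamma=\frac{2}{d+1}(J-dN)+C\ln N .$$
Exchanging $i$ and $j$ shows that $\gamma\ge0$.

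Lemma 4 and (7) now give $K\gamma\ge dN-C$. Rearranging proves the theorem. ∎

### D. From information to the privacy budget

Let $z^\circ=(\frac L2\mathbf I,u^\circ)$, where $u^\circ$ is a fixed unit vector. For inputs in (4), we have $\|x^*\|\le1/(4n(L+\mu))$. If one input is replaced by $z^\circ$, the norm of the solution is at least $3/(4n(L+\mu))$. The next lemma thus applies with $c=1/(2n(L+\mu))$.

**Lemma 5.** *Let $P$ be generated by an input distribution with the following property: for every $z$ in its support and every $i$, the input $(z^\circ,z_{-i})$ is a neighbor of $z$, and their solutions are at distance at least $c>0$. Consider an $\alpha$-accurate, $(\epsilon,\delta)$-private algorithm with PLF at most $T$, where $\delta\le1/(4n)$ and $\alpha\le c/4$.*

*Then there is an event $S$ with $P(S)\ge\frac14(n+1)^{-nT}$ on which the order is fixed and $\|\hat x-x^*\|\le2\alpha$, and for which $J\le\epsilon-2N+C$.*

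*Proof.* Let $P_z^i$ be the law of the transcript on input $(z^\circ,z_{-i})$. Let $E_{z,i}$ be the set where the density of $P_z$ exceeds $2e^\epsilon$ times that of $P_z^i$, both taken with respect to $P_z+P_z^i$. Privacy gives $P_z(E_{z,i})\le\frac12P_z(E_{z,i})+\delta$, so $P_z(E_{z,i})\le2\delta$.

By Markov's inequality, with probability at least $3/4-2n\delta\ge1/4$ the error is at most $2\alpha$ and $\Pi\notin\bigcup_iE_{Z,i}$. There are at most $(n+1)^{nT}$ activation orders. Let $S$ be the part of this event with the most likely order.

On $S$, the transcript belongs to
$$\mathcal T_{z,i}=\{\pi:\|\hat x(\pi)-x^*(z^\circ,z_{-i})\|\ge c/2\}.$$
Accuracy gives $P_z^i(\mathcal T_{z,i})\le4\alpha^2/c^2$. The law $\nu=P_z^i(\cdot\mid\mathcal T_{z,i})$ depends only on $z_{-i}$. Given $Z=z$, the $Q$-law of $\Pi$ has density at most
$$\frac{2e^\epsilon\cdot4\alpha^2/c^2}{P(S\mid Z=z)}$$
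with respect to $\nu$. By item 3 of Lemma 3,
$$I_Q(Z_i;\Pi\mid Z_{-i})\le\mathbb E_Q\,\mathrm{KL}(Q_{\Pi\mid Z}\|\nu)\le\epsilon-2N+C. \qquad ∎$$

*Proof of Theorem 1.* The upper bound is Theorem 2. For the lower bound, apply Theorem 3 to the event supplied by Lemma 5. ∎

## VI. Communication and Privacy Budget

We first compare with a trusted curator, who sees all inputs and publishes only $\hat x$.

**Corollary 1.** *Under Assumption 1 and for $\delta\le1/(4n)$, the optimal budget of a curator is $(d+2)N+O(1)$. Algorithm 1 with $T=\lceil\sqrt N\rceil$ has budget at most $(d+2)N+O(\sqrt N)$.*

*Proof.* Randomized response on an $(\alpha/2)$-net of the ball of radius $1/\mu$, with masking probability $\eta$, gives the curator's upper bound. For the lower bound, repeat Lemma 5 with $\Pi=\hat x$ and no order to fix. This gives $J\le\epsilon-2N+C$. Inequality (6) for the final transcript and the first bound in (7) use no decentralized structure, and they give $J\ge dN-C$. The last claim follows from Theorem 2. ∎

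**Remark 2.** A fixed PLF has a coefficient within a factor $1+\lambda$ of the curator's exactly when
$$K\ge\frac{d(d+1)}{2\lambda(d+2)}.$$
For $0<\lambda\le1$, the PLF required is therefore $\Theta(d/\lambda)$. No fixed PLF is optimal in the high-accuracy limit.

**Corollary 2.** *Drop privacy, and require error at most $\alpha$ with probability at least $1/2$ on every input satisfying Assumption 1. For fixed PLF $T$, the smallest worst-case number of bits published per agent is*
$$\Big(d+\frac DK\Big)\log_2\frac1\alpha+O(\ln N).$$

*Proof.* The upper bound is Algorithm 1 without masking. Conversely, suppose that each agent publishes at most $\ell$ bits, where we may assume $\ell=O(N)$. Let $S$ be the success event restricted to its most likely order.

Expand $I_Q(Z_i;\Pi\mid Z_{-i})$ by the chain rule. By Lemma 3, the seed and each message of another agent contribute at most $\Lambda$. A message $M_t$ of agent $i$ contributes at most its entropy, which is at most $\mathbb E_Q|M_t|\ln2+\ln(\ell+1)$. Hence $J\le\ell\ln2+O(\ln N)$, and Theorem 3 applies. ∎

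Finally, suppose that each agent holds $m$ records $(a,y)$ with $\|a\|\le1$ and $|y|\le1$, and that $f_i$ is the average of $\frac12(a^{\sf T}x-y)^2$ over its records. Let $\epsilon^*_{\rm rec}$ be the optimal budget when neighboring inputs differ in one record.

**Theorem 4.** *Fix $d,n,m,T,\mu$ and $0\le\delta\le1/(4n)$. Then*
$$\Big(d+2+\frac1K\Big)N-C\ln N\ \le\ \epsilon^*_{\rm rec}(\alpha,T)\ \le\ \Big(d+2+\frac1T\Big)N+C .$$
*The leading terms agree when $T<n$.*

*Proof.* See Appendix B. ∎

**Table I. Optimal leading coefficients as $\alpha\to0$**

| PLF | Budget, whole dataset | Budget, one record | Bits per agent |
|---|---|---|---|
| $T=1$ | $d+2+D$ | $d+3$ | $d+D$ |
| $T<n$ | $d+2+D/T$ | $d+2+1/T$ | $d+D/T$ |
| any fixed $T$ | $d+2+D/K$ | between $d+2+1/K$ and $d+2+1/T$ | $d+D/K$ |

## VII. Conclusion

For high-accuracy least squares with whole datasets protected, a PLF of $T$ costs $(D/K+o(1))\ln(1/\alpha)$ more budget than a trusted curator needs. Quantized iterative refinement with one randomized response per agent attains this cost. The results concern fixed dimension and growing budgets, and they make no claim about budgets of order one. The exact coefficient for single records when $T\ge n$ remains open.

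## Appendix A. Proof of Lemma 2

We repeatedly use Gibbs' inequality, also in conditional form: for $\psi\ge0$,
$$h(X)+\mathbb E\ln\psi(X)\le\ln\textstyle\int\psi .$$

For linear maps $L_0,\dots,L_d:\mathbb R^D\to\mathbb R^d$, let $\mathrm{BL}(L_0,\dots,L_d)$ be the supremum of $\int\prod_j\varphi_j(L_jE)^{1/2}\,dE$ over probability densities $\varphi_j$. The exponents $1/2$ satisfy the scaling condition $(d+1)d/2=D$. We need two published results.

**Proposition 1** (Finner [20]). *Index the coordinates of $y\in\mathbb R^D$ by the pairs $\{i,j\}\subset\{0,\dots,d\}$ with $i\ne j$, and put $y^{(j)}=(y_{ij})_{i\ne j}$. For $\psi_j\ge0$,*
$$\int\prod_{j=0}^d\psi_j(y^{(j)})^{1/2}dy\le\prod_{j=0}^d\Big(\int\psi_j\Big)^{1/2}.$$

**Proposition 2** (Duncan [17], main theorem for fibers of degree one; see also [18]). *Let $\Omega\subset\mathbb R^D$ be open. Let $\Phi_0,\dots,\Phi_d:\Omega\to\mathbb R^d$ be rational submersions whose fibers are intersections of $\Omega$ with affine subspaces. For all probability densities $\varphi_j$,*
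$$\int_\Omega\frac{\prod_{j=0}^d\varphi_j(\Phi_j(A))^{1/2}}{\mathrm{BL}(\mathrm d\Phi_0(A),\dots,\mathrm d\Phi_d(A))}\,dA\le C_d,$$
*where $C_d$ depends only on $d$.*

For vectors $e_0,\dots,e_d\in\mathbb R^d$, let $S_j$ be the matrix with columns $(e_i)_{i\ne j}$, and put $\Delta_j=|\det S_j|$. If $\Delta_0>0$ and $e_0=S_0c$, Cramer's rule gives
$$|c_j|=\Delta_j/\Delta_0,\qquad 1\le j\le d. \tag{8}$$

**Lemma 6.** *Fix $B_j\in\mathbb S^d$ and $w_j\in\mathbb R^d$ for $0\le j\le d$. On $\Omega=\{A\in\mathbb S^d:A+B_j\succ0\text{ for all }j\}$, put $e_j(A)=(A+B_j)^{-1}w_j$. For all probability densities $\varphi_j$,*
$$\int_\Omega\prod_{j=0}^d\Big(\frac{\varphi_j(e_j(A))\,\Delta_j(A)}{\det(A+B_j)}\Big)^{1/2}dA\le C_d .$$

*Proof.* If some $w_j=0$, the integrand vanishes. Otherwise, the derivative
$$\mathrm de_j(A)[E]=-(A+B_j)^{-1}Ee_j$$
is surjective, and the fibers $\{A:(A+B_j)e=w_j\}$ are affine. By Proposition 2, it suffices to show that
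$$\mathrm{BL}(\mathrm de_0,\dots,\mathrm de_d)\le\prod_j\big(\det(A+B_j)/\Delta_j\big)^{1/2} \tag{9}$$
wherever all $\Delta_j>0$.

Use the coordinates $y_{ij}=e_i^{\sf T}Ee_j$, $0\le i<j\le d$, on $\mathbb S^d$. We compute their Jacobian in two stages. The map $E\mapsto\tilde E=S_0^{\sf T}ES_0$ has Jacobian $\Delta_0^{d+1}$. Next, $y_{ij}=\tilde E_{ij}$ for $1\le i<j$, while $y_{0j}$ equals $c_j\tilde E_{jj}$ plus a combination of off-diagonal entries. This second map is triangular, with Jacobian $\prod_j|c_j|$. By (8), the total Jacobian is $\prod_{j=0}^d\Delta_j$.

Since $E$ is symmetric, $y^{(j)}=S_j^{\sf T}Ee_j$. Thus $\varphi_j(\mathrm de_j[E])$ is a function of $y^{(j)}$, with integral $\Delta_j\det(A+B_j)$. Proposition 1 and the Jacobian give (9). ∎

**Lemma 7.** *Let $X_*,X_0,\dots,X_d$ be conditionally independent and identically distributed given $\mathcal F$, with values in a fixed ball of $\mathbb R^d$. Suppose that $U=h(X_0\mid\mathcal F)$ is finite, and put $e_j=X_j-X_*$. Then*
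$$\mathbb E\ln\Delta_j\ge U-C\ln(2+|U|),$$
*where $C$ depends only on $d$ and the radius.*

*Proof.* All $\Delta_j$ have the same law. We first prove a crude bound. Write $\Delta_0$ as the product, over $1\le j\le d$, of the distances from $X_j$ to the affine hull of $X_*,X_1,\dots,X_{j-1}$. Each hull lies in a hyperplane $H_j$ determined by these earlier points.

The function $\operatorname{dist}(\cdot,H_j)^{-1/2}$ has integral at most $C$ over the ball. Gibbs' inequality therefore gives $\mathbb E\ln\operatorname{dist}(X_j,H_j)\ge2U-C$. Since $\Delta_0\le C$, we obtain
$$\mathbb E|\ln\Delta_j|\le Cs,\qquad s:=2+|U|.$$

Now put $c=S_0^{-1}e_0$. By (8), $\mathbb E\ln|c_j|=0$ and $\mathbb E\big|\ln|c_j|\big|\le Cs$. With $\mathcal F'=(\mathcal F,X_*,X_1,\dots,X_d)$, a linear change of variables gives
$$U=h(X_0\mid\mathcal F')=h(c\mid\mathcal F')+\mathbb E\ln\Delta_0 .$$
Apply Gibbs' inequality with the probability density
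$$\psi(c)=\prod_{j=1}^d\frac{\exp(-|\ln|c_j||/s)}{4s|c_j|}.$$
This gives $h(c\mid\mathcal F')\le d\ln(4s)+C$, which proves the lemma. ∎

*Proof of Lemma 2.* Given $(Z,Y)$, draw $W_*,W_0,\dots,W_d$ independently from the conditional law of $W$. Let $B_j,b_j,X_j$ be the corresponding values, including for $j=*$. Subtracting the linear systems gives
$$e_j:=X_j-X_*=(A+B_j)^{-1}w_j,\qquad w_j=b_j-b_*-(B_j-B_*)X_* .$$
Both $B_j$ and $w_j$ are functions of $\mathcal C=(Y,X_*,W_*,W_{0:d})$. Conditional independence of the copies gives
$$
\begin{aligned}
I(A;W_{0:d}\mid X_*,W_*,Y)&\le I(Z,W_*;W_{0:d}\mid Y)\\
&=I(Z;W_{0:d}\mid Y)\le(d+1)I(Z;W\mid Y).
\end{aligned}
$$
Therefore
$$h(A\mid\mathcal C)\ge\Gamma-(d+1)I(Z;W\mid Y). \tag{10}$$

Let $p(\cdot\mid W,Y)$ be the conditional density of $X$, and put $\varphi_j(e)=p(X_*+e\mid W_j,Y)$. This probability density is determined by $\mathcal C$, and $\mathbb E\ln\varphi_j(e_j)=-V$.

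Apply Gibbs' inequality to $A$ given $\mathcal C$, taking for $\psi$ the integrand of Lemma 6. Since $\det(A+B_j)\le(2\rho)^d$, we get
$$h(A\mid\mathcal C)+\frac{d+1}2\big(\mathbb E\ln\Delta_0-V\big)\le C .$$
Now insert (10) and Lemma 7 with $\mathcal F=(Z,Y)$, and divide by $(d+1)/2$. ∎

## Appendix B. Proof of Theorem 4

*Upper bound.* The gradient of one record has the form $u(su^{\sf T}x-p)$, where $\|u\|=1$, $0\le s\le1$ and $|p|\le1$.

At the first activation, round each record's direction $u$ to a $c'\alpha$-net of the sphere and publish it. The net has $O(\alpha^{-(d-1)})$ points. By (3), for a small constant $c'$, the rounding moves the solution by at most $\alpha/8$.

Run the parallel variant of Remark 1 on the rounded problem, with $L=1$ and a separate model for each record. An agent's model is the average of its records' models. Only the scalar $s$ and scalar residuals along the published direction need to be quantized. Each record therefore has
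$$O\big(\alpha^{-(d-1)}\vartheta^{-1}\vartheta^{-T}\big)=O\big(\alpha^{-d-1/T}\big)$$
possible sequences of symbols.

Mask each record independently with probability $\eta/m$, including its direction. The mean square error is at most $(5\alpha/8)^2+\alpha^2/2\le\alpha^2$. A record's symbols depend only on that record, its own randomness and the public transcript. The likelihood thus factors over records, and the proof of Theorem 2 gives the stated budget.

*Lower bound.* Set all but one record of each agent to zero, so that $A_i=s_iu_iu_i^{\sf T}$ and $b_i=p_iu_i$. Draw the triples $Z_i=(u_i,s_i,p_i)$ independently and uniformly from a small fixed neighborhood of $(u^\circ,\frac1{2m},\frac1{2m})$. All these triples come from admissible records. Entropies of directions refer to surface measure. When $d=1$, the direction is constant and has entropy zero.

Put $\xi_i=u_i^{\sf T}x^*$, $H_i=n\mu\mathbf I+\sum_{k\ne i}A_k$ and $r_i=\sum_{k\ne i}b_k$. The optimality condition is
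$$H_ix^*-r_i=(p_i-s_i\xi_i)u_i. \tag{11}$$
With $B_i=1/(u_i^{\sf T}H_i^{-1}u_i)$ and $\beta_i=B_iu_i^{\sf T}H_i^{-1}r_i$, it gives
$$\xi_i=\frac{p_i+\beta_i}{s_i+B_i},\qquad x^*=H_i^{-1}\big(r_i+(B_i\xi_i-\beta_i)u_i\big). \tag{12}$$

The following facts hold at the center of the neighborhood. By continuity, they hold throughout it if it is small enough.

- (a) The factor $p_i-s_i\xi_i$ is at least a positive constant. At the center it equals $\mu/(1+2m\mu)$.
- (b) Given $(u_j,Z_{-j})$ with $j\ne i$, (12) makes $\xi_i$ an affine function of $\xi_j$. Its slope $B_ju_i^{\sf T}H_j^{-1}u_j$ lies in $[1/2,2]$. At the center it equals $1$.
- (c) Replacing agent $i$'s record by zero moves $x^*$ by at least a positive constant.

By (c), Lemma 5 applies with $z^\circ=0$. It supplies $Q$ with $J\le\epsilon-2N+C$. As in Theorem 3, we fix the order, so that (5) holds, and we may assume $J\le(d+1)N$. Define
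$$V_j(t)=h(\xi_j\mid\Pi_t,u_j,Z_{-j}),\qquad\Gamma_j(t)=h(s_j\mid\xi_j,\Pi_t,u_j,Z_{-j}).$$
By (12) and the chain rule,
$$h(u_j\mid\Pi_t,Z_{-j})+V_j(t)+\Gamma_j(t)=h(Z_j\mid\Pi_t,Z_{-j})+O(1)\ge-J-C .$$
Each term on the left is at most $C$, so each is finite and $O(N)$.

By (11) and (a), the pair $(\hat x,Z_{-j})$ determines $u_j$ to within $O(\alpha)$. Hence $h(u_j\mid\Pi,Z_{-j})\le-(d-1)N+C$. Also $V_j(R)\le-N+C$. It follows that
$$\Gamma_j(t)\ge\Gamma_j(R)\ge dN-J-C .$$

The first two hypotheses of Lemma 4 follow from Lemma 3 and (5), as before. For the third, use (12) to apply Lemma 2 in dimension one, with $Z=(s_i,p_i)$, $W=Z_{-i}$ and $Y=(\Pi_t,u_i)$. By (5), $I(Z;W\mid Y)\le\Lambda$. By (b),
$$U\ge h(\xi_i\mid\Pi_t,u_j,Z_{-j})\ge V_j(t)-\ln2 .$$
The third hypothesis thus holds with $\gamma=J-dN+C\ln N$. Lemma 4 gives $K\gamma\ge N-C$, that is, $J\ge(d+1/K)N-C\ln N$. Combining this with $J\le\epsilon-2N+C$ completes the proof. ∎

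## References

[1] L. Wang, L. Guo, S. Yang, and X. Shi, "Differentially private decentralized optimization with relay communication," arXiv:2212.10859.

[2] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, 2014.

[3] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[4] J. H. Korhonen and D. Alistarh, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[6] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

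[8] F. Alimisis, P. Davies, and D. Alistarh, "Communication-efficient distributed optimization with quantized preconditioners," *ICML*, 2021.

[9] C. B. Moler, "Iterative refinement in floating point," *J. ACM*, 1967.

[10] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," arXiv:1911.04014.

[11] M. Joseph, J. Mao, and A. Roth, "Exponential separations in local differential privacy," *SODA*, 2020.

[12] S. Salgia, N. Pavlovic, Y. Chi, and Q. Zhao, "Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization," arXiv:2501.03222.

[13] Q. Geng and P. Viswanath, "The optimal noise-adding mechanism in differential privacy," *IEEE Trans. Inf. Theory*, 2016.

[14] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, 2016.

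[15] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

[16] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[17] J. Duncan, "An algebraic Brascamp–Lieb inequality," *J. Geom. Anal.*, 2021; arXiv:2001.03141.

[18] P. Zorin-Kranich, "Kakeya–Brascamp–Lieb inequalities," arXiv:1807.09604.

[19] P. T. Gressman, "$L^p$-improving estimates for Radon-like operators and the Kakeya–Brascamp–Lieb inequality," *Adv. Math.*, 2021.

[20] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, 1992.

[21] L. A. Belady, "A study of replacement algorithms for a virtual-storage computer," *IBM Syst. J.*, 1966.
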